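# Too Small to Train: An Unconditional Memory Barrier for Semiparametric Mediation Analysis with Unknown Indices

Claude

*Autonomous unpublished manuscript*

## Abstract

Debiased estimators of natural direct and indirect effects are efficient when sufficiently smooth multi-index nuisance functions are fitted by exact least squares over ReLU networks with far fewer than $\sqrt n$ weights. Xu, Liu and Liu (2022) conjectured that gradient training does not inherit this guarantee. We prove that it does not for the networks in their theorem, when the covariate dimension is a large enough constant and training runs in finite precision for $n^{o(1)}$ epochs in a fixed data order. No complexity assumption is used.

More generally, consider any procedure that keeps $S$ bits of state and makes $T$ fixed-order passes over $n$ records, with $ST\le n^\beta$. Let $0<\beta<\gamma<1/2$, and let the dimension exceed $8\alpha/\{\gamma(\gamma-\beta)\}$. Then its worst-case error for the total, direct and indirect effects over single-index $\alpha$-Hölder nuisance functions is at least $n^{-\gamma}$. For sampling with replacement, we prove the same bound when $2\beta<\gamma$, with discrete covariates and a larger constant dimension. In the fixed-order setting, the exponent $1/2$ is the best that holds for all $\alpha$: with $k$ indices, one pass and $n^\beta$ bits suffice for efficiency when $1/2+k/(4\alpha)<\beta<1$.

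## 1 Introduction

Efficiency theorems for causal inference with deep neural networks usually analyze an exact empirical risk minimizer (ERM), as in Farrell et al. (2021). The DeepMed method of Xu, Liu and Liu (2022) applies this approach to the natural direct and indirect effects (NDE/NIE). Suppose that the nuisance functions are $\alpha$-Hölder functions of $k$ unknown linear indices. Their Theorem 6 gives efficiency for $\alpha>k/2$, in any fixed dimension $p$, using networks with $O(n^{k/(2\alpha+k)})$ weights.

In some of their experiments, the trained networks fell short of this prediction. They conjectured that gradient training is responsible, through a low-frequency bias or computational hardness, and asked for theory that accounts for training (their Remark 10 and Appendix E). There are two obstacles to such a theory.

(1) Lower bounds for gradient methods on oscillating ridge functions, such as Shamir (2018), concern perturbed population gradients in growing dimension. Precise sample gradients are much more powerful. On a suitable network they can simulate any polynomial-time learner (Abbe and Sandon, 2020; Abbe et al., 2021). Bounds for general algorithms have therefore relied on unproved hardness assumptions (Song et al., 2021).

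(2) Poor nuisance fits need not ruin inference. Undersmoothing and higher-order corrections can improve on the usual product of errors (Robins et al., 2008; Gu et al., 2026; Gu, 2026; Liu et al., 2026). A convincing lower bound must apply to the causal effect itself.

We address both obstacles by bounding memory. Between two records, an optimizer retains only its weights and a few numbers per weight. The efficiency condition $\alpha>k/2$ says exactly that $n^{k/(2\alpha+k)}$ is polynomially smaller than $\sqrt n$. We show that this is too little memory to find the index. Our contributions are as follows.

- **A barrier at $\sqrt n$.** In large enough fixed dimension, no fixed-order procedure is uniformly $\sqrt n$-consistent if its memory times its number of passes is polynomially smaller than $\sqrt n$ (Theorem 3). This holds for every architecture, optimizer and debiasing method, at every smoothness level. Theorem 4 gives a barrier at $n^{1/4}$ for sampling with replacement.
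- **False discoveries.** Under the same conditions, an estimator that is accurate when the nuisance functions are constant reports a significant effect under some law with no effects at all (Corollary 5). This includes DeepMed at its prescribed network size (Corollary 6).
- **A tool for many passes.** Lemma 2 turns bounds on finitely many terms of a likelihood expansion into a total variation bound, and permits polynomially many passes.

Memory lower bounds for learning have a substantial literature, including Raz (2016, 2017) and Dagan and Shamir (2018). Moshkovitz and Tishby (2017) related such bounds to neural networks. For parity learning with signal strength $\epsilon$, Garg et al. (2021) proved a one-pass bound proportional to $\epsilon^{-1}$ and conjectured $\epsilon^{-2}$. Lyu et al. (2023) treated parity learning with a constant number of passes. Our problem needs the exponent $\epsilon^{-2}$ and a growing number of passes together.

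## 2 Effects, nuisance model and training procedures

### 2.1 NDE, NIE and their debiased estimators

We observe $n$ independent copies of $O=(X,Z)$. Here $X\in[0,1]^p$ contains the covariates, and $Z=(D,M,Y)\in\{0,1\}^3$ contains the treatment, mediator and outcome. Write $a(d|x)$ for the propensity score, $f(m|x,d)$ for the mediator probabilities, and $\mu(x,d,m)$ for the outcome regression. Put
$$\phi(d,d')=\mathsf E\sum_m\mu(X,d,m)f(m|X,d').$$
The five effects of interest are
$$\tau_{\rm NDE}(d)=\phi(1,d)-\phi(0,d),\qquad \tau_{\rm NIE}(d)=\phi(d,1)-\phi(d,0),\qquad \tau_{\rm tot}=\phi(1,1)-\phi(0,0),$$
for $d\in\{0,1\}$.

The model $\mathcal P=\mathcal P(p,k,\alpha)$ places two conditions on each of the seven functions $a(1|\cdot)$, $f(1|\cdot,d)$ and $\mu(\cdot,d,m)$.

i. **Positivity:** it takes values in $[1/8,7/8]$.

ii. **Index structure:** it equals $h(\Gamma x)$, where $\Gamma\in\mathbb R^{k\times p}$ has orthonormal rows and $h$ lies in the unit Hölder ball of exponent $\alpha$.

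The covariate law is unrestricted. Every law in $\mathcal P$ arises from a structural model with independent errors, in which the usual identification assumptions hold.

With $\bar\mu=\sum_m\mu(X,d,m)f(m|X,d')$, the efficient influence function (EIF) of $\phi(d,d')$ is $\psi_{d,d'}-\phi(d,d')$, where
$$\psi_{d,d'}=\frac{1\{D=d\}f(M|X,d')}{a(d|X)f(M|X,d)}\{Y-\mu(X,d,M)\}+\frac{1\{D=d'\}}{a(d'|X)}\{\mu(X,d,M)-\bar\mu\}+\bar\mu.$$
Substituting nuisance estimates that satisfy condition i produces a bias of at most a constant times their largest squared $L_2$ error (Tchetgen Tchetgen and Shpitser, 2012; Xu et al., 2022, Proposition 1).

Fix a number $V$ of equal folds, and let $F_i$ be the fold of record $i$. DeepMed has the form
$$\hat\tau=\frac1n\sum_{i=1}^n\hat\psi_{F_i}(O_i).\tag{1}$$
Here $\hat\psi_j$ is the relevant difference of estimated scores. It is bounded by a constant and is independent of the records in fold $j$.

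### 2.2 Two ways of reading the data

Both kinds of procedure below hold a state in $\{0,1\}^S$. They have an unlimited random seed and may perform unlimited computation at each step.

**Sweeping procedures.** Halve $\{1,\dots,n\}$ repeatedly, as evenly as possible, down to single indices. Call the resulting intervals *blocks*. An $(S,T)$-sweeping procedure follows a schedule $i_1,i_2,\dots$ that enters each block at most $T$ times. Step $t$ replaces the state by a function of the state and $Z_{i_t}$.

The initial state, schedule and update maps may depend on the seed and on all the covariates. The output is any function of the seed, the covariates and the final state.

This definition includes $T$ passes in a fixed order. It therefore covers full-batch methods and mini-batch training on data shuffled once. Initialization, step sizes, penalties and dropout are arbitrary. Validation, cross-fitting and the average (1) require only additional passes.

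**Resampling procedures.** An $(S,T)$-resampling procedure takes $Tn$ steps. At each step it receives a record drawn uniformly with replacement, together with its fold label but not its index. It updates its state by a map that may depend on the seed and the step number. The output is any function of the seed and the final state.

This covers stochastic gradient methods with independently sampled mini-batches. To train on selected folds, the procedure discards the other draws.

Throughout, $C$ and $c$ denote positive constants that depend neither on $n$ nor on the procedure.

## 3 Limits of inference with trained networks

### 3.1 An observed confounder that is hard to find

Fix $\gamma\in(0,1/2)$ and put $\epsilon^2=3n^{-\gamma}$. For a phase $\theta$, let $h=\epsilon\cos2\pi\theta$. Define a law $Q_\theta$ for $Z$ by taking $D$ and $M$ independent, with
$$D\sim{\rm Ber}(\tfrac12+h),\qquad M\sim{\rm Ber}(\tfrac12+h),\qquad Y\mid D,M\sim{\rm Ber}(\tfrac14+\tfrac M2+h).$$
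Let $Q_*=\int_0^1Q_\theta\,d\theta$. Given a covariate law $\nu$, define
$$P_v(dx,z)=\nu(dx)Q_{v\cdot x}(z),\qquad P_*(dx,z)=\nu(dx)Q_*(z).$$
Sharing one perturbation among several nuisance functions is a device of Robins et al. (2009).

**Lemma 1.** *There is $c_\alpha>0$ such that, for large $n$, the following hold whenever $|v|\le\Lambda:=c_\alpha\epsilon^{-1/\alpha}$.*

*(a) $P_v$ and $P_*$ belong to $\mathcal P(p,k,\alpha)$ for every $1\le k\le p$.*

*(b) All five effects vanish under $P_v$.*

*(c) Under $P_*$, the nuisance functions are constant in $x$, and*
$$\tau_{\rm NIE}(d)=\epsilon^2+O(\epsilon^4),\qquad\tau_{\rm NDE}(d)=2\epsilon^2+O(\epsilon^4),\qquad\tau_{\rm tot}=3\epsilon^2+O(\epsilon^4).$$

Give $v/\Lambda$ a fixed $C^\infty$ density supported in the unit ball, and write $\mathsf E_v$ for this average.

### 3.2 Lower bounds: fixed order and sampling with replacement

We begin with a general lemma. Fix the seed and covariates of a sweeping procedure. Suppose that the $Z_i$ are independent under a reference law, and that alternative $v$ has likelihood ratio $\prod_i\{1+u_i(v,Z_i)\}$.

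For a block $I$, let $\Pi_I$ list the states at every entry to and exit from $I$. It contains at most $2ST$ bits. Draw $Z$ from the reference law and $v$ independently from a prior, and define
$$\ell_I^{(j)}=\mathsf E\Big[\sum_{J\subseteq I,\ |J|=j}\ \prod_{i\in J}u_i(v,Z_i)\ \Big|\ \Pi_I,v\Big].$$

**Lemma 2 (Halving lemma).** *Let $r\ge1$ be an integer and let $\eta\le1$. Suppose that*
$$\mathsf E|\ell_I^{(j)}|^{(r+1)/j}\le\eta^{r+1}\qquad\text{for every block }I\text{ and }1\le j\le r.\tag{2}$$
*Then, for every $\zeta>0$, the total variation distance between the alternative and reference laws of the final state, averaged over $v$, is at most*
$$r\eta+C_{r,\zeta}\,n^{1+\zeta}\eta^{r+1}.$$

The factor $n$ multiplies only a high power of $\eta$. We will verify (2) with $\eta\asymp\epsilon\sqrt{ST}$, so a constant $r$ will suffice.

The idea of controlling the high-degree terms through a few low-degree ones comes from work on bounded independence plus noise (Haramaty et al., 2018). The closest argument is the read-once decomposition of Forbes and Kelley (2018). Our proof accommodates repeated reading through a one-sided recursion over the blocks.

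Write $\mathcal L(P)$ for the law of a procedure's output when its data come from $P$. The following is our main result.

**Theorem 3.** *Let $\alpha>0$, $0<\beta<\gamma<1/2$, and*
$$p>\frac{8\alpha}{\gamma(\gamma-\beta)}.$$
*Let $\nu$ be uniform on $[0,1]^p$. Uniformly over $(S,T)$-sweeping procedures with $ST\le n^\beta$,*
$$\mathsf E_v\,{\rm TV}\{\mathcal L(P_v),\mathcal L(P_*)\}\longrightarrow0.\tag{3}$$

Sampling with replacement enters large blocks very often, so it requires a different proof.

**Theorem 4.** *Let $\alpha>0$, $0<2\beta<\gamma<1/2$, and*
$$p>\frac{14\alpha}{\gamma(\gamma-2\beta)}.$$
*There are finitely supported covariate laws $\nu=\nu_n$ for which (3) holds uniformly over $(S,T)$-resampling procedures with $ST\le n^\beta$.*

**Corollary 5.** *Assume the conditions of Theorem 3 or Theorem 4. Let $\tau$ be any of the five effects, and let $\hat\tau$ be an output of the procedure. In the setting of Theorem 4, $\hat\tau$ may instead be a cross-fitted average (1) whose scores are outputs of the procedure.*

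*(a) The worst-case error satisfies*
$$\liminf_{n\to\infty}\ \sup_{P\in\mathcal P}P\{|\hat\tau-\tau(P)|\ge n^{-\gamma}\}\ge\tfrac12.$$

*(b) Suppose that $\hat\tau-\tau=O_P(n^{-1/2})$ under $P_*$. Then there are laws $P_{v_n}\in\mathcal P$, with all five effects zero, such that $P_{v_n}(\hat\tau>2n^{-\gamma})\to1$. Under these laws, every interval centered at $\hat\tau$ with length $O_P(n^{-1/2})$ has coverage tending to zero.*

We now specialize to DeepMed. Its prescribed depth $L$ and width $K$ satisfy $LK\asymp n^{k/(2(2\alpha+k))}$, so each network has $O(n^{k/(2\alpha+k)})$ weights.

**Corollary 6.** *Let $\alpha>k/2$. Train networks of this size by any optimizer that stores $O(1)$ numbers per weight, each with $n^{o(1)}$ bits. Suppose that training and tuning use $n^{o(1)}$ epochs in total. Then Corollary 5 applies to DeepMed, for some $\gamma<1/2$, in each of the following cases:*

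- *the data order is fixed and $p>32\alpha(2\alpha+k)/(2\alpha-k)$;*
- *training and tuning sample with replacement, $\alpha>3k/2$, and $p>56\alpha(2\alpha+k)/(2\alpha-3k)$.*

*In the first case, any $\gamma\in(k/(2\alpha+k),1/2)$ is allowed once $p$ is large enough.*

SGD, momentum and Adam all meet the storage condition. The last assertion shows a cost of following the theory: greater smoothness prescribes a smaller network, and in high dimension the lower bound on its error becomes larger.

### 3.3 How much memory suffices

**Proposition 7.** *For all $p,k,\alpha$ and $\beta\in(0,1)$, there is a one-pass procedure with at most $n^\beta$ bits such that, uniformly over $\mathcal P$,*
$$\hat\tau-\tau=\frac1n\sum_{i=1}^n{\rm EIF}_\tau(O_i)+o_P(n^{-1/2})+O_P\big\{(n^\beta/\log n)^{-2\alpha/(2\alpha+k)}\big\}.$$
*It reads covariates only as they arrive. It is efficient when $\beta>1/2+k/(4\alpha)$.*

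Thus the effects are efficiently estimable whenever $\alpha>k/2$, and the failure in Corollary 6 is due to the resource restriction. Letting $\alpha$ grow shows that no memory exponent above $1/2$ can be necessary for all $\alpha$.

**Remark 8.** For the laws in Theorem 3, the threshold $\beta=\gamma$ is exact. Store $n_0=C\epsilon^{-2}\log n$ records and maximize
$$n_0^{-1}\sum_{i\le n_0}(2D_i-1)\cos(2\pi w\cdot X_i)$$
over a fine grid of polynomially many $w$. Hoeffding's inequality shows that this statistic separates $P_v$ from $P_*$.

## 4 Conclusion and Discussion

In the index model with equally smooth nuisance functions, the ERM analysis uses fewer than $\sqrt n$ weights. In large fixed dimension, finite-precision training with few fixed-order epochs needs nearly $\sqrt n$ weights. No optimizer or bias correction that stays within the smaller memory budget can close this gap.

Several questions remain open. We do not cover a full reshuffle without replacement in every epoch. For sampling with replacement, we reach only the exponent $1/4$. For fixed $\alpha$, a gap remains between the necessary exponent $1/2$ and the sufficient exponent $1/2+k/(4\alpha)$.

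The bounds are also worst-case and asymptotic. They do not apply to networks large enough to memorize the sample, and they do not identify the cause of the particular simulation results of Xu et al. (2022).

# Appendix

## A The hard laws and two moment bounds

**Proof of Lemma 1.** Under $P_v$, each nuisance function is a constant in $\{1/4,1/2,3/4\}$ plus $\epsilon\cos(2\pi|v|t)$, where $t=v\cdot x/|v|$. The relevant derivatives and Hölder seminorm of this link are at most $C_\alpha\epsilon\Lambda^\alpha$, which is at most one for small $c_\alpha$. Neither $\mu$ nor $f$ depends on $d$, so all five effects vanish.

Put $\sigma_d=2d-1$. Averaging over the phase gives, under $P_*$,
$$a(1|x)=\tfrac12,\qquad f(1|x,d)=\tfrac12+\epsilon^2\sigma_d,\qquad \mu(x,d,m)=\tfrac14+\tfrac m2+\frac{\epsilon^2(\sigma_d+\sigma_m)}{1+2\epsilon^2\sigma_d\sigma_m}.$$
Substitution into the definitions of the effects proves (c) and completes (a). ∎

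Write $e(t)=\exp(2\pi\mathrm it)$. Each $Q_\theta(z)$ is a cubic polynomial in $\epsilon\cos2\pi\theta$, and $Q_*(z)\ge1/20$ for large $n$. Hence
$$\frac{Q_\theta(z)}{Q_*(z)}=1+u(\theta,z),\qquad u(\theta,z)=\sum_{1\le|l|\le3}g_l(z)e(l\theta).\tag{4}$$
The coefficients $g_l=g_{-l}$ are real and satisfy $|g_l|\le C\epsilon$. They have mean zero under $Q_*$, because $Q_\theta$ has total mass one for every $\theta$.

We use the following hypercontractive inequality (O'Donnell, 2014, Theorem 10.21). Consider independent, identically distributed variables on a finite set whose atoms have probability at least $\lambda$. If $G$ is a sum of functions, each depending on at most $j$ of these variables, then
$$\|G\|_q\le(q/\lambda)^{j/2}\|G\|_2\qquad(q\ge2).\tag{5}$$

Let $\mathcal K_j$ denote the vectors with entries in $\{-3,\dots,3\}$ and exactly $j$ nonzero entries. Their length will be clear from context.

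**Lemma 9.** *Let $R\ge2$ be an integer with $p\gamma/(2\alpha)>R$, and let $N\le n$. With probability tending to one, independent uniform points $x_1,\dots,x_N\in[0,1]^p$ have the following property. For every $j\geq 1$, every even $q\ge2$ with $jq\le R$, and all real coefficients $c_l=c_{-l}$,*
$$\mathsf E_v\Big|\sum_{l\in\mathcal K_j}c_l\,e\Big(v\cdot\sum_il_ix_i\Big)\Big|^q\le C\|c\|_2^q.\tag{6}$$

*Proof.* Choose $\zeta>0$ with $p\{\gamma/(2\alpha)-\zeta\}>R$. Consider the nonzero integer vectors $l$ with at most $R$ nonzero entries, each of size at most $3R$. There are at most $Cn^R$ of them. Conditioning on all but one of the points involved gives
$$\Pr\Big(\Big|\sum_il_ix_i\Big|\le n^\zeta/\Lambda\Big)\le(2n^\zeta/\Lambda)^p.$$
Since $\Lambda\asymp n^{\gamma/(2\alpha)}$, with probability tending to one none of these events occurs. The density of $v/\Lambda$ has a rapidly decreasing Fourier transform. Therefore
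$$\Big|\mathsf E_v\,e\Big(v\cdot\sum_il_ix_i\Big)\Big|\le Cn^{-R}$$
for all these vectors $l$.

The sum in (6) is real. Expand its $q$th power. The terms whose total frequency vector is nonzero contribute at most
$$Cn^{-R}\|c\|_1^q\le Cn^{-R}(6n)^{jq/2}\|c\|_2^q\le C\|c\|_2^q.$$
The remaining terms add up to $\mathsf E\{\sum_lc_le(l\cdot\theta)\}^q$, where the $\theta_i$ are independent and uniform on the multiples of $1/(3R+1)$ in $[0,1)$. The polynomial inside this expectation has $L_2$ norm $\|c\|_2$. Inequality (5) completes the proof. ∎

The next bound is a version of the standard level-$j$ inequality. Gavinsky et al. (2007) used such an inequality in the same way to analyze short messages.

**Lemma 10.** *Let the $Z_i$ be independent with law $Q_*$, and let $A$ be an event of probability $\pi>0$. For $l\in\mathcal K_j$ supported in a given block, put $c_l=\mathsf E[\prod_{i:l_i\ne0}g_{l_i}(Z_i)\mid A]$. Then*
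$$\|c\|_2\le\{C\epsilon^2(2+\log(1/\pi))\}^{j/2}.$$

*Proof.* Let $G=\sum_lc_l\prod_{i:l_i\ne0}g_{l_i}(Z_i)$. Terms with different supports are orthogonal, and each support carries $6^j$ terms. Thus $\|G\|_2\le(C\epsilon)^j\|c\|_2$. Hölder's inequality and (5) give
$$\|c\|_2^2=\mathsf E[G\mid A]\le\pi^{-1/q}\|G\|_q\le\pi^{-1/q}(Cq\epsilon^2)^{j/2}\|c\|_2.$$
Take $q=2+\log(1/\pi)$. ∎

## B Sweeping procedures

**Proof of Lemma 2.** Put $\ell_I^{(0)}=1$, and define
$$\ell_I=\mathsf E\Big[\prod_{i\in I}(1+u_i)\,\Big|\,\Pi_I,v\Big],\qquad A_I=\sum_{j=0}^r\ell_I^{(j)},\qquad\Delta_I=(A_I-\ell_I)_+.$$
We have $\ell_I\ge0$. If $I$ is a single index, then $\Delta_I=0$.

*Step 1: factorization.* Let $I_1,I_2$ be the halves of $I$, and abbreviate their subscripts to $1,2$. Split the schedule into maximal runs inside $I_1$, inside $I_2$, and outside $I$. The pair $(\Pi_1,\Pi_2)$ specifies the state at every junction between runs.

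This pair takes a prescribed attainable value exactly when each run that ends at a junction carries its prescribed initial state to its prescribed final state, and likewise for a last run inside $I$. That event is a product of three conditions, on $Z_{I_1}$, $Z_{I_2}$ and $Z_{I^c}$ respectively. The condition on $Z_{I_1}$ depends only on $\Pi_1$, and it is the same condition that arises when $\Pi_1$ alone is prescribed. The same holds for $I_2$.

Consequently, given $(\Pi_1,\Pi_2)$, the two halves are independent. Their conditional laws are the same as given $\Pi_1$ and $\Pi_2$ separately. Since $\Pi_I$ is a function of $(\Pi_1,\Pi_2)$,
$$\ell_I=\mathsf E[\ell_1\ell_2\mid\Pi_I,v],\qquad A_I=\mathsf E[\tilde A\mid\Pi_I,v],\qquad \tilde A:=\sum_{i+j\le r}\ell_1^{(i)}\ell_2^{(j)}.\tag{7}$$

*Step 2: a pointwise inequality.* Let
$$W=\max_{b\in\{1,2\},\ 1\le j\le r}|\ell_b^{(j)}|^{1/j}.$$
By (2), $\mathsf EW^{r+1}\le2r\eta^{r+1}$. Fix $\kappa\in(0,1/2]$. We claim that
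$$(\tilde A-\ell_1\ell_2)_+\le(1+2\kappa)(\Delta_1+\Delta_2)+(r+1)^2(W/\kappa)^{r+1}.\tag{8}$$

If $W>\kappa$, the claim follows from $\ell_1\ell_2\ge0$ and
$$|\tilde A|\le\sum_{i+j\le r}W^{i+j}\le(r+1)^2(W/\kappa)^{r+1}.$$

If $W\le\kappa$, then $A_1,A_2\in[0,1+2\kappa]$ and $|\tilde A-A_1A_2|\le r^2W^{r+1}$. Moreover,
$$\ell_b\ge A_b-\Delta_b=\min(A_b,\ell_b)\ge0.$$
It follows that $\ell_1\ell_2\ge A_1A_2-A_2\Delta_1-A_1\Delta_2$. This proves (8).

*Step 3: summing over blocks.* By (7), (8) and Jensen's inequality,
$$\mathsf E\Delta_I\le(1+2\kappa)(\mathsf E\Delta_1+\mathsf E\Delta_2)+C_{r,\kappa}\eta^{r+1}.$$
The tree of blocks has $n-1$ internal nodes and depth $\lceil\log_2n\rceil$. For small enough $\kappa$, the root therefore satisfies
$$\mathsf E\Delta_{\rm root}\le C_{r,\kappa}\,n(1+2\kappa)^{\lceil\log_2n\rceil}\eta^{r+1}\le C_{r,\zeta}\,n^{1+\zeta}\eta^{r+1}.$$

Finally, $\ell_{\rm root}$ is the likelihood ratio of the final state. The average total variation distance is thus
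$$\mathsf E(1-\ell_{\rm root})_+\le\sum_{j=1}^r\mathsf E|\ell_{\rm root}^{(j)}|+\mathsf E\Delta_{\rm root}.$$
By (2) and Jensen's inequality, the sum is at most $r\eta$. ∎

**Proof of Theorem 3.** Take $r=\lfloor2/(\gamma-\beta)\rfloor$ and $R=2r$. The dimension condition gives $p\gamma/(2\alpha)>R$. The seed and covariates have the same law under $P_v$ and $P_*$. Condition on them. At a cost of $o(1)$, we may assume that the covariates satisfy (6).

Apply Lemma 2 with $u_i=u(v\cdot X_i,Z_i)$. By (4),
$$\ell_I^{(j)}=\sum_{l\in\mathcal K_j,\ {\rm supp}\,l\subseteq I}c_l(\Pi_I)\,e\Big(v\cdot\sum_il_iX_i\Big).$$
The coefficients are those of Lemma 10 for the event that $\Pi_I$ takes its observed value. Let $\pi(\Pi_I)$ be the reference probability of that event. Since $\Pi_I$ has at most $2^{2ST}$ values,
$$\Pr\{\log(1/\pi(\Pi_I))>2ST+t\}\le \exp(-t).$$

For $1\le j\le r$, let $q$ be the smallest even integer at least $(r+1)/j$. Then $jq\le2r$. This is immediate when $q=2$. Otherwise, $jq\le2j(q-2)\le2r$.

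Under the reference law, $v$ is independent of $\Pi_I$. Lemmas 9 and 10 now give
$$\mathsf E|\ell_I^{(j)}|^q\le C\epsilon^{jq}\,\mathsf E\{2+\log(1/\pi(\Pi_I))\}^{jq/2}\le C(\epsilon\sqrt{ST})^{jq}.$$
Thus (2) holds with $\eta=Cn^{-(\gamma-\beta)/2}$. Because $(r+1)(\gamma-\beta)/2>1$, the bound in Lemma 2 tends to zero for small enough $\zeta$. ∎

## C Resampling procedures

**Proof of Theorem 4.** Let $q$ be the smallest even integer exceeding $6/(\gamma-2\beta)$. Then
$$q\le\frac7{\gamma-2\beta}<\frac{p\gamma}{2\alpha}.$$
Put $N=\lceil\epsilon n\rceil$. By Lemma 9, we can choose $N$ distinct points satisfying (6) with $R=q$. Let $\nu$ be uniform on them.

A record together with its fold label now lies in an alphabet $\Omega$ of size $8NV$. Write $P_{*,i}$ for the law on $\Omega$ of record $i$ under $P_*$.

*Step 1: a common reference law.* Choose $\rho=C\epsilon$ so that $|u|\le\rho$. Mark each record independently with probability $\rho$. Draw the unmarked records from $P_*$ and the marked records from $(1+u/\rho)P_*$, where $u=u(v\cdot x,z)$. This generates a sample from $P_v$. Taking $u\equiv0$ generates a sample from $P_*$. The argument below applies to both cases.

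Condition on the seed, the marked set $\mathcal I$, and the unmarked records. Their law is the same in both cases and does not depend on $v$. Define
$$\bar P=\frac1n\Big(\sum_{i\notin\mathcal I}\delta_{O_i}+\sum_{i\in\mathcal I}P_{*,i}\Big),\qquad\xi=\frac1n\sum_{i\in\mathcal I}(\delta_{O_i}-P_{*,i}).$$
Since $n/N$ grows polynomially, Chernoff bounds allow us to assume, at a cost of $o(1)$, that
$$|\mathcal I|\le2\rho n\le CN,\qquad \min_{o\in\Omega}\bar P(o)\ge c/N.$$

Let $\omega$ consist of $v$ and the marked records. Given $\omega$, the procedure receives independent draws from $\bar P+\xi$. We will compare these with independent draws from $\bar P$.

*Step 2: the size of the perturbation.* For every fixed $b\in\mathbb R^\Omega$,
$$\|\langle b,\xi\rangle\|_{L_q(\omega)}\le C\|b\|_2/n.\tag{9}$$
To see this, write
$$n\langle b,\xi\rangle=\sum_{i\in\mathcal I}\{b(O_i)-\mathsf E[b(O_i)\mid v]\}+\rho^{-1}\sum_{i\in\mathcal I}P_{*,i}(bu).$$
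Given $v$, the first sum has at most $CN$ independent centered terms, and every letter has probability at most $2/N$. Rosenthal's inequality bounds its $L_q$ norm by $C\|b\|_2$. For the second sum, (4) and (6) with $j=1$ give
$$\|P_{*,i}(bu)\|_{L_q(v)}\le C\epsilon\|b\|_2/N.\tag{10}$$
Summing over $\mathcal I$ proves (9).

Each letter has bounded expected count among the marked records. With probability $1-o(1)$, none occurs more than $\log n$ times. On the exceptional event, replace $\xi$ by zero. This costs $o(1)$ in total variation and preserves (9).

Put $\chi=\xi/\bar P$ and $q'=q/(q-1)$. Then
$$\bar P\chi=0,\qquad|\chi|\le C\epsilon\log n,\qquad\sum_o\bar P(o)\{\mathsf E_\omega[w\chi(o)]\}^2\le\frac{C\epsilon}{n}\|w\|_{q'}^2\tag{11}$$
for every function $w$ of $\omega$. For the last bound, take $b_o=\mathsf E_\omega[w\xi(o)]$. Hölder's inequality and (9) give $\|b\|_2\le C\|w\|_{q'}/n$, and the left side is at most $CN\|b\|_2^2$.

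*Step 3: a truncated likelihood ratio.* The truncation follows an idea of Raz (2017). From now on, probabilities refer to the reference experiment. In it, the draws $o_1,o_2,\dots$ are independent with law $\bar P$ and are independent of $\omega$. Let $s_t$ be the state after $t$ draws. Define
$$\lambda_0=1,\qquad\lambda_t^\circ=\lambda_t1\{\lambda_t\le2\},\qquad\lambda_{t+1}=\mathsf E[\lambda_t^\circ\{1+\chi(o_{t+1})\}\mid s_{t+1},\omega].$$
Without truncation, this recursion gives the likelihood ratio of the state given $\omega$. Hence $\lambda_t$ is at most that ratio. Also $0\le\lambda_t\le4$ for large $n$.

Given $s_t$, the first $t$ draws are independent of $s_{t+1}$. Induction therefore gives
$$\lambda_t=1+m_t-\mathsf E\Big[\sum_{i<t}(\lambda_i-\lambda_i^\circ)\,\Big|\,s_t,\omega\Big],\qquad m_t:=\mathsf E\Big[\sum_{i<t}\lambda_i^\circ\chi(o_{i+1})\,\Big|\,s_t,\omega\Big].\tag{12}$$

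*Step 4: a tail bound for $m_t$.* By the choice of $q$, the number $c_0=(\gamma/2-\beta-3/q)/3$ is positive. Put $\kappa=n^{-c_0}$. We show that
$$\Pr(|m_t|>\kappa)\le2n^{-3/2}\qquad(t\le Tn).\tag{13}$$

Fix $t$. For an attainable state $s$, let $H_s=\{\omega:|m_t(s,\omega)|>\kappa\}$. Call $s$ *heavy* if $\Pr(H_s)\ge n^{-3/2}$. For a heavy state, set
$$w_s=\frac{{\rm sign}\{m_t(s,\cdot)\}1_{H_s}}{\Pr(H_s)},\qquad G_s=\sum_{i<t}\mathsf E_\omega[w_s\,\lambda_i^\circ(s_i,\omega)\,\chi(o_{i+1})].$$
Then $\mathsf E[G_s\mid s_t=s]>\kappa$. Moreover, $\|w_s\|_1=1$ and $\|w_s\|_{q'}\le n^{3/(2q)}$.

For fixed $s$, the sum $G_s$ is a martingale in the draws. By (11), its absolute increments and its total conditional variance are both bounded by
$$\sigma^2:=CT\epsilon n^{3/q}.$$
Take $y=\kappa/(2\sigma^2)$. Applying $\exp(x)\le1+x+x^2$ for $|x|\le1$ to each increment gives $\mathsf E\exp(yG_s)\le\exp(y^2\sigma^2)$. Jensen's inequality on the event $\{s_t=s\}$ then yields
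$$\Pr(s_t=s)\le\exp(y^2\sigma^2-y\kappa)=\exp\{-\kappa^2/(4\sigma^2)\}\le\exp(-cSn^{c_0}).$$
The last step uses $S\sigma^2\le Cn^{-3c_0}$.

There are only $2^S$ states, so the heavy ones have total probability at most $n^{-3/2}$ for large $n$. For every other state, $\Pr(H_s)<n^{-3/2}$. This proves (13).

*Step 5: conclusion.* By (12), $\lambda_t>2$ implies $m_t>1$. Thus $\mathsf E(\lambda_t-\lambda_t^\circ)\le8n^{-3/2}$. The total variation distance between the actual and reference laws of the final state, averaged over $\omega$, is therefore at most
$$\mathsf E(1-\lambda_{Tn})_+\le\kappa+2n^{-3/2}+8Tn\cdot n^{-3/2}.$$
This tends to zero because $T\le n^{1/4}$. The same reference experiment serves for $P_v$ and $P_*$, so the triangle inequality proves (3). ∎

## D Consequences for inference and the upper bound

**Proof of Corollary 5.** We first find an output $\tilde\tau$ of the procedure such that $\hat\tau=\tilde\tau+O_P(n^{-1/2})$, both under $P_*$ and under the mixture over $v$. Only the cross-fitted case in Theorem 4 needs an argument.

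In that case, take $\tilde\tau=V^{-1}\sum_jP_*\hat\psi_j$. Each score is bounded and independent of its evaluation fold. Under any sampling law $P$, it follows that
$$\hat\tau=V^{-1}\sum_jP\hat\psi_j+O_P(n^{-1/2}).$$
For a fixed bounded function $\psi$, (10) gives
$$\mathsf E_v(P_v\psi-P_*\psi)^2\le C\epsilon^2/N\le C/n.$$
By (3), the joint law of $v$ and the fitted scores is within $o(1)$ of a product law. This proves the required approximation.

Using (3) again, for any constants $b<b'$,
$$\mathsf E_vP_v(\hat\tau>bn^{-\gamma})\ge P_*(\hat\tau>b'n^{-\gamma})-o(1).$$
Lemma 1 gives $\tau(P_v)=0$ and $\tau(P_*)\ge(3-o(1))n^{-\gamma}$. Taking $(b,b')=(1,3/2)$ proves (a). Taking $(b,b')=(2,5/2)$, and choosing $v_n$ whose probability is at least the average, proves (b). ∎

**Proof of Corollary 6.** The state consists of the weights, optimizer variables, gradient accumulators and running sums. Hence $ST\le n^{k/(2\alpha+k)+o(1)}$. Under resampling, discarding draws from unwanted folds costs only a constant factor, with probability tending to one.

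Let $\beta\downarrow k/(2\alpha+k)$ and $\gamma\uparrow1/2$ in the dimension conditions of Theorems 3 and 4. The limits are the two displayed bounds on $p$. The final assertion follows directly from Theorem 3. ∎

**Proof of Proposition 7.** Put $n_0=\lfloor cn^\beta/\log n\rfloor$ and $\delta=n_0^{-\alpha/(2\alpha+k)}$. The classical entropy bound for Hölder balls, together with a grid for $\Gamma$, gives a sup-norm $\delta$-net $\mathcal N$ inside the nuisance class with $\log|\mathcal N|\le C\delta^{-k/\alpha}$.

Store the first $n_0$ records. Round their covariates so that no function in the class changes by more than $1/n$. This uses $O(\log n)$ bits per record. For each nuisance function $g$, choose $\hat g\in\mathcal N$ by least squares on the stored records in the relevant stratum.

The excess squared loss of a candidate, multiplied by the stratum indicator, is bounded and has variance at most a constant times its mean. By positivity, that mean is comparable to the candidate's squared $L_2$ error. Bernstein's inequality and a union bound give
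$$\|\hat g-g\|_2^2=O_P\big(\delta^2+n_0^{-1}\log|\mathcal N|\big)=O_P(\delta^2).$$

Now average the estimated score over the remaining records, keeping the running sum to $O(\log n)$ bits. Its conditional bias is $O_P(\delta^2)$, by the second-order bound in Section 2.1. The difference between the estimated and true scores has conditional variance $O_P(\delta^2)$, so its centered average is $o_P(n^{-1/2})$. Finally, omitting $n_0=o(n)$ terms from the average of the EIF changes that average by $o_P(n^{-1/2})$. All these bounds are uniform over $\mathcal P$. ∎
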